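# EXTRA DIMENSIONS ARE ENOUGH: APPROXIMATION ALGORITHMS FOR ACTION-CONDITIONED PREDICTIVE REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Action-conditioned self-prediction seeks a few state features whose next values can be predicted linearly under every action. The tabular objective is NP-hard to optimize. Its known tractable cases need a common eigenbasis, or a single feature and few independent actions. However, the hard instances have no accurate representation at all, which leaves open whether an accurate representation can be found when one exists. We show that it can, if the dimension may grow polynomially. Suppose that some centered and whitened representation of dimension $d$ on $n$ states has loss $\varepsilon$ per feature. For every fixed $\gamma>0$, a deterministic polynomial time algorithm finds a representation of dimension $O(d^2)$ with loss $O(n^\gamma\sqrt\varepsilon)$. In quasipolynomial time, the loss improves to $O(\log n\sqrt{\varepsilon\log 2d})$. The same losses are attained at a dimension between $d/2$ and $O(d^5)$. The exponents in the running times do not depend on $d$ or on the number of actions. We assume no commutativity, spectral gap, or bound on action rank. The proof list-decodes a rare event in a tensor that records long action sequences, using an algorithmic de Finetti theorem with relative error.

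## 1 INTRODUCTION

Self-predictive methods in reinforcement learning rest on the premise that a large environment has a small latent model (Schwarzer et al., 2021; Tang et al., 2023). In the action-conditioned version, one encoder is shared by all actions and each action has its own linear predictor (Khetarpal et al., 2024). An accurate representation is then a subspace of functions that all transition operators nearly preserve. The basic computational question is whether the premise is enough: if a small accurate latent model exists, can one be found efficiently?

Khetarpal et al. (2024) solve the problem for symmetric kernels with a common eigenbasis. Anonymous (2026) proves that the general optimal value is NP-hard to approximate to inverse polynomial accuracy. That paper also gives a scheme for one feature whose cost is exponential in the number of independent actions. However, these results do not answer the question above. Every representation of the hard instances has loss at least $15/16$ per feature. The spectral rule, which diagonalizes the average squared kernel, can be completely uninformative: for symmetric permutation kernels, that average is the identity. Local graph partitioning solves the analogous problem for sets by running a random walk from every vertex (Spielman & Teng, 2013). A hidden subspace has no vertices to try, and a random starting vector has squared overlap only about $d/n$ with it.

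In this paper, we compute a substitute for the list of vertices. We record long products of action operators in a tensor with one factor for each block of time. An accurate representation of dimension $d$ defines an unknown test that many blocks pass together, with probability of order at least $1/n$. We show how to compute a list of vectors that has constant overlap with every such test. The list supplies starting points for a walk on matrices, and spectral rounding of that walk gives the representation. Our contributions are as follows.

(1) We give a global approximation algorithm for arbitrary representation dimension and arbitrarily many noncommuting actions. The output dimension is polynomial in $d$ and independent of the number of states. Its loss is $O(n^\gamma\sqrt\varepsilon)$ in polynomial time and $\sqrt\varepsilon$ times a polylogarithmic factor in quasipolynomial time.

(2) We prove a list decoding theorem for tests that pass repeatedly. One list, computed without knowledge of the test, works for all of them.

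(3) We prove an algorithmic de Finetti theorem for five systems whose error scales with the second moment of the observable. It therefore detects events of very small probability. Its proof builds on the argmax rounding of Jeronimo et al. (2026).

## 2 Preliminaries

**Markov dynamics.** There are $n\ge2$ states and $m$ actions. The kernels $T_1,\dots,T_m$ share a strictly positive stationary distribution $\pi$. This includes all symmetric kernels, and reversibility is not required. Let $B_a$ be the restriction of $\operatorname{diag}(\pi)^{1/2}T_a\operatorname{diag}(\pi)^{-1/2}$ to the orthogonal complement of $\sqrt\pi$, identified with $\mathbb R^N$ for $N=n-1$. Stationarity and Jensen's inequality make each $B_a$ a contraction. We use only the consequence

$$\frac1m\sum_a B_a^\top B_a\preceq I,\qquad \frac1m\sum_a B_aB_a^\top\preceq I. \tag{1}$$

Appendix A discusses related work.

**Centered and whitened prediction.** Up to rotation of its coordinates, a centered and whitened representation of dimension $d$ is an orthogonal projector $P$ of rank $d$ on $\mathbb R^N$. After fitting the linear predictors, its mean squared prediction error per feature is

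$$\ell(P)=1-\frac1{m\operatorname{rank}P}\sum_{a=1}^m\|PB_aP\|_F^2\in[0,1] \tag{2}$$

(Anonymous, 2026, Appendix B.1). In the notation of that paper, the best loss at dimension $d$ is $1-J_d/d$.

Write $\langle X,Y\rangle=\operatorname{Tr}X^\top Y$ and define

$$\mathcal A(X)=\frac1{2m}\sum_a\big(B_aXB_a^\top+B_a^\top XB_a\big),\qquad \mathcal W=\frac{\mathrm{Id}+\mathcal A}2 .$$

Both maps are self-adjoint and completely positive. By (1), they send $I$ below $I$ and do not increase the trace of a positive semidefinite matrix. Cauchy–Schwarz and (1) give $|\langle X,\mathcal AX\rangle|\le\|X\|_F^2$, so $\mathcal W$ has spectrum in $[0,1]$. Moreover, $\langle P,(\mathrm{Id}-\mathcal A)P\rangle=\ell(P)\operatorname{rank}P$.

**States and tests.** From now on, a *state* means a real positive semidefinite matrix of trace one. Its marginals on tensor factors are its partial traces. A *test* is an orthogonal projector $\Pi$. Applying it to each factor of a state $\omega$ gives a random bit string $y$ with probability $\operatorname{Tr}[\omega\bigotimes_i\Pi_{y_i}]$, where $\Pi_1=\Pi$ and $\Pi_0=I-\Pi$. Factor $i$ *passes* if $y_i=1$.

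**Computation.** All algorithms are classical and deterministic. We count real arithmetic operations and charge polynomial cost for a symmetric eigendecomposition. The letter $C$ denotes universal constants, and $C_\gamma$ depends only on $\gamma$.

## 3 Optimization with Extra Dimensions

We state the main result in Section 3.1. Section 3.2 derives tests from an accurate representation, and Section 3.3 turns decoded tests into a representation.

### 3.1 The Approximation Guarantee

**Theorem 1 (Finding a small accurate representation).** *Let $B_1,\dots,B_m$ satisfy (1). Given $d$ and $0<\varepsilon<1$, suppose that some projector of rank $d$ has loss at most $\varepsilon$. One can compute projectors $Q$ and $Q'$ with*

$$1\le\operatorname{rank}Q\le Cd^2,\qquad d/2\le\operatorname{rank}Q'\le Cd^5,$$

*under either of the following guarantees.*

*(i) For any fixed $\gamma>0$, both losses are at most $C_\gamma n^\gamma\sqrt\varepsilon$. The cost is $n^{C_\gamma}\operatorname{poly}(m,\log(2/\varepsilon))$.*

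*(ii) Both losses are at most $C\log n\,\sqrt{\varepsilon\log 2d}$. The cost is $n^{O(\log^2n)}\operatorname{poly}(m,\log(2/\varepsilon))$.*

The output $Q$ has the smaller dimension bound. The output $Q'$ shows that the algorithm need not settle for a few easily predicted features.

When (1) holds with equality, $\ell(P)$ is the quantum edge expansion of the range of $P$ (Hastings, 2007; Li et al., 2022). Theorem 1 is therefore also a small-set expansion algorithm for real doubly stochastic matrix tuples.

### 3.2 Tests that Pass Repeatedly

For an integer $b\ge2$, set

$$\rho=2200,\qquad k=40\rho^2b^2,\qquad h=\lceil(\ln n)/b\rceil,\qquad F=(5k)^h. \tag{3}$$

Let $K_1,\dots,K_q$ be $N\times N$ matrices, with $q\le n^2$. For a word $w\in[q]^F$, put $K_w=K_{w_F}\cdots K_{w_1}$, and form the Gram matrix $\Omega_{ww'}=\operatorname{Tr}(K_wK_{w'}^\top)$. When $\Omega\ne0$, we call $\omega=\Omega/\operatorname{Tr}\Omega$ the *record state*. It is a state on $(\mathbb R^q)^{\otimes F}$, and we call its factors *blocks*.

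A test on $\mathbb R^q$ is *persistent* if, with probability at least $1/(20n)$, at least $F/20$ blocks of $\omega$ pass it. Section 4 proves the following theorem.

**Theorem 2 (List decoding).** *There is a universal $c_0>0$ with the following property. Given $b$ and $K_1,\dots,K_q$, one can compute in $n^{O(b^2)}$ operations a list of unit vectors in $\mathbb R^q$ such that every persistent test $\Pi$ satisfies $\|\Pi\varphi\|_2^2\ge c_0$ for some listed $\varphi$.*

We now choose the matrices. Put $\eta=10^{-4}$ and assume $\varepsilon F\le\eta$. Set

$$t=2\lfloor\eta/(\varepsilon F)\rfloor\ge\eta/(\varepsilon F),\qquad \Psi=\mathcal W^t .$$

Repeated squaring computes $\Psi$. Diagonalizing its Choi matrix gives

$$\Psi(X)=\sum_{v=1}^qK_vXK_v^\top,\qquad q\le n^2,\qquad \sum_vK_v^\top K_v\preceq I.$$

Write $K(\varphi)=\sum_v\varphi_vK_v$. For a projector $Y$, define its *retained mass*

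$$M(Y)=\langle Y,\Psi Y\rangle=\sum_v\|YK_vY\|_F^2 .$$

**Proposition 3 (A test for the missing mass).** *Under the hypothesis of Theorem 1, let $Y$ be a projector, possibly zero, with $M(Y)\le0.81d$. Then $\Omega\neq 0$, and there is a persistent test $\Pi$ such that*

$$\|K(\varphi)-YK(\varphi)Y\|_{\rm op}\ge\frac{0.04}{d}\,\|\Pi\varphi\|_2\qquad\text{for all }\varphi\in\mathbb R^q. \tag{4}$$

*Proof.* Let $P$ have rank $d$ and loss at most $\varepsilon$. Since $1-x^s\le s(1-x)$ on $[0,1]$,

$$\langle P,(\mathrm{Id}-\Psi^i)P\rangle\le tF\varepsilon d/2\le\eta d\qquad(0\le i\le F). \tag{5}$$

Let $\Xi$ and $\Xi'$ be the $q\times N^2$ matrices whose rows vectorize $PK_vP$ and $P(K_v-YK_vY)P$, respectively. Then

$$\|\Xi\|_F^2\ge(1-\eta)d,\qquad \|\Xi-\Xi'\|_F\le0.9\sqrt d,\qquad\operatorname{rank}\Xi'\le d^2.$$

Let $\Pi$ project onto the left singular vectors of $\Xi'$ with singular value at least $0.04/\sqrt d$. The matrix $P(K(\varphi)-YK(\varphi)Y)P$ has rank at most $d$, and its Frobenius norm is $\|\varphi^\top\Xi'\|_2\ge0.04\|\Pi\varphi\|_2/\sqrt d$. This proves (4). The rank bound on $\Xi'$ also gives $\|(I-\Pi)\Xi'\|_F\le0.04\sqrt d$. Hence

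$$\|\Pi\Xi\|_F^2\ge(1-\eta-0.94^2)d\ge0.116d. \tag{6}$$

To prove persistence, define $\Omega^P_{ww'}=\operatorname{Tr}(K_wPK_{w'}^\top)$. We have $0\preceq\Omega^P\preceq\Omega$, $\operatorname{Tr}\Omega^P\le d$, and $\operatorname{Tr}\Omega\le n$. Put

$$\Psi_\Pi(X)=\sum_{v,v'}\Pi_{vv'}K_vXK_{v'}^\top,\qquad E=\sum_{v,v'}\Pi_{vv'}K_{v'}^\top K_v .$$

Both $\Psi_\Pi$ and $\Psi-\Psi_\Pi$ are completely positive, and $0\preceq E\preceq I$. Also $\operatorname{Tr}EP\ge\|\Pi\Xi\|_F^2$.

Fix a block $i$ and let $X=\Psi^{i-1}(P)$. Then $0\preceq X\preceq I$. Since $(1-x)^2\le1-x$ on $[0,1]$, equation (5) gives $\|X-P\|_F^2\le\eta d$.

Under $\Omega^P$, the event that block $i$ passes has weight $\operatorname{Tr}\Psi^{F-i}(\Psi_\Pi X)$. The map $\Psi^{F-i}$ removes no more trace from $\Psi_\Pi X$ than from the larger matrix $\Psi X$. From the latter it removes at most $d-\langle P,\Psi^FP\rangle\le\eta d$. By (6), the weight is therefore at least

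$$\operatorname{Tr}EX-\eta d\ \ge\ \|E^{1/2}X\|_F^2-\eta d\ \ge\ \big(\sqrt{0.116}-\sqrt\eta\big)^2d-\eta d\ \ge\ d/10 .$$

Thus the fraction of passing blocks has integral at least $d/10$ against a measure of total weight at most $d$. It is at least $1/20$ on a set of weight at least $d/20$. In particular $\Omega\neq0$. Since $\omega\succeq\Omega^P/n$, the test is persistent. □

### 3.3 From Tests to Representations

**Lemma 4 (Spectral rounding).** *Let $Y$ have rank $r$ and retained mass $M>0$. Some projector $Q$ onto leading eigenvectors of $\mathcal W^{t/2}(Y)$ satisfies*

$$2M/3\le\operatorname{rank}Q\le20r^2/M,\qquad \ell(Q)\le10\sqrt{\ln(r/M)/t}.$$

*Proof sketch.* A walk that retains a fraction $M/r$ over $t$ steps ends with Rayleigh quotient at least $(M/r)^{1/t}$. In the eigenbasis of $\mathcal W^{t/2}(Y)$, the map $\mathcal A$ defines a weighted graph, to which a Cheeger sweep applies. Appendix B.1 gives the full proof. □

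*Proof of Theorem 1.* Fix $b$ and the parameters (3). We prove the loss bound $C\sqrt{\varepsilon F\log2d}$. If $\varepsilon F>\eta$, this exceeds one for large $C$, and any projector of rank $d$ serves as both outputs. Otherwise, compute the matrices $K_v$ and the list of Theorem 2. Put $\kappa=0.0016c_0/d^2$, and start from $Y_0=0$.

While $M(Y_s)\le0.81d$, Proposition 3 and Theorem 2 guarantee a listed $\varphi$ with

$$\|K(\varphi)-Y_sK(\varphi)Y_s\|_{\rm op}^2\ge\kappa .$$

Find one by scanning the list, and let $x,y$ be top left and right unit singular vectors of this matrix. Let $Y_{s+1}$ project onto the span of $x$, $y$, and the range of $Y_s$. Pythagoras and Cauchy–Schwarz give

$$M(Y_{s+1})-M(Y_s)=\sum_v\|Y_{s+1}K_vY_{s+1}-Y_sK_vY_s\|_F^2\ge\sum_v\big(x^\top(K_v-Y_sK_vY_s)y\big)^2\ge\kappa .$$

Hence $\operatorname{rank}Y_s\le2s$ and $M(Y_s)\ge s\kappa$. The loop stops after at most $d/\kappa$ steps.

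For $s\ge1$, Lemma 4 rounds $Y_s$ to a nonzero projector of rank at most $80s/\kappa$ and loss at most

$$10\sqrt{\ln(2/\kappa)/t}\le C\sqrt{\varepsilon F\log2d}.$$

Rounding $Y_1$ gives $Q$, of rank $O(d^2)$. Rounding the last iterate gives $Q'$, whose rank lies between $0.54d$ and $80d/\kappa^2=O(d^5)$. The total cost is $n^{O(b^2)}\operatorname{poly}(m,\log(2/\varepsilon))$.

Finally, $F\le5k\,n^{\ln(5k)/b}$. For (i), choose a constant $b$ with $\ln(5k)/b\le\gamma$, and use $\log2d\le C_\gamma n^\gamma$. For (ii), choose $b=\max\{2,\lceil\ln n\rceil\}$. Then $h=1$ and $F=O(\log^2n)$. □

## 4 Decoding an Unknown Test

A persistent test may pass only on an event of probability about $1/n$. Section 4.1 gives a de Finetti theorem that can detect such an event. Section 4.2 arranges the blocks into five groups that agree on it.

### 4.1 A de Finetti Theorem with Relative Error

**Theorem 5 (Relative de Finetti list).** *Let $\chi$ be a state on $(\mathbb R^D)^{\otimes5}$ that is invariant under permutations of the factors. Let $\chi_1$ and $\chi_2$ be its marginals on one and two factors. For $0<\mu<1$, one can compute in $(2D/\mu)^{O(1)}$ operations a list of states on $\mathbb R^D$ with the following property. For all symmetric $Z,V$ of operator norm at most one, some listed $\tau$ satisfies*

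$$(\operatorname{Tr}\tau Z)^2-\operatorname{Tr}\tau V\ \ge\ \operatorname{Tr}\chi_2(Z\otimes Z)-\tfrac14\operatorname{Tr}\chi_1Z^2-\operatorname{Tr}\chi_1V-\mu. \tag{7}$$

*Proof sketch.* For known observables, bound the right side by the top eigenvalue of an operator on symmetric tensors. Regard the eigenvector as a polynomial on the sphere. The derivative conditions at an approximate local maximum give (7). The argument also applies to sums of observables, so projected gradient descent produces a single list for all of them. Appendix B.2 gives the full proof. □

### 4.2 Interleaving at a Stable Scale

*Proof of Theorem 2.* Put $\theta=1/40$, $p=1/(20n)$, and $\mu=\theta^bp/8$. For $0\le j\le h$, divide the blocks into consecutive *level $j$ windows* of length $(5k)^j$.

**The algorithm.** For each $j<h$, form a state $\chi$ as follows. Choose a level $j+1$ window uniformly, and split its $5k$ level $j$ windows into $k$ batches of five. In each batch, deal one window to each of five *groups* by an independent uniform permutation. Let $\chi$ be the marginal of $\omega$ on the five groups, averaged over these choices. It is invariant under permutations of the groups.

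Each window is supported on a fixed subspace of dimension at most $n^2$, so each group is supported on a subspace of dimension $D\le n^{2k}$. Apply Theorem 5 on that subspace. For each resulting $\tau$, let $\bar\tau$ be the average of its marginals on single blocks. Add an orthonormal eigenbasis of $\bar\tau$ to the list. Appendix B.3 proves the dimension bound and implements these steps in $n^{O(b^2)}$ operations.

**A stable scale.** Fix a persistent test $\Pi$, which is used only in the analysis. Apply it to every block. The *score* of a window is $(y-\theta)_+$, where $y$ is the fraction of its blocks that pass. Let $\sigma_j$ be the $L^b$ norm of the score of a uniformly random level $j$ window.

By convexity, the score of a window is at most the average score of its subwindows. Together with persistence, this gives

$$1\ge\sigma_0\ge\cdots\ge\sigma_h\ge\theta p^{1/b}.$$

Since $bh\ge\ln n$, some $j<h$ satisfies

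$$\sigma_{j+1}/\sigma_j\ge(\theta p^{1/b})^{1/h}\ge\frac{\theta}{20e}\ge\frac1\rho .$$

Fix this $j$. Let $A$ be the average score of the $5k$ subwindows of the chosen level $j+1$ window, and put $\Lambda=\mathbb EA^b$. Then $\|A\|_b\ge\sigma_{j+1}$, so

$$\sigma_j\le\rho\|A\|_b,\qquad\Lambda\ge\theta^bp=8\mu. \tag{8}$$

**Agreement between groups.** Let $u_{i\alpha}$ be the score of the window dealt to group $\alpha$ from batch $i$. Define

$$S_\alpha=\frac1k\sum_iu_{i\alpha},\qquad Z_\alpha=S_\alpha^{b/2},\qquad R_\alpha=\frac1k\sum_iu_{i\alpha}^b .$$

Then $\mathbb ER_1=\sigma_j^b$. Let $\mathcal F$ be generated by the chosen window and all test outcomes. Given $\mathcal F$, the variables $\Delta_i=(u_{i1}-\mathbb E[u_{i1}\mid\mathcal F])/k$ are independent and centered, and $S_1=A+\sum_i\Delta_i$. The bound $\|\Delta_i\|_b\le2\|u_{i1}\|_b/k$ and the power mean inequality give $\sum_i\|\Delta_i\|_b^2\le4\sigma_j^2/k$.

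We use the following inequality of Rio (2009, Proposition 2.1): if $b\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_b^2\le\|X\|_b^2+(b-1)\|Y\|_b^2$. Applying it $k$ times and using (8) yields

$$\mathbb EZ_1^2=\|S_1\|_b^b\le\Lambda\Big(1+\frac{4b\rho^2}k\Big)^{b/2}\le e^{1/20}\Lambda\le\frac{17}{16}\Lambda .$$

Jensen's inequality gives $\mathbb E[Z_1\mid\mathcal F]\ge A^{b/2}$. Therefore

$$0\le\mathbb E(Z_1-A^{b/2})^2\le\mathbb EZ_1^2-\Lambda\le\Lambda/16 .$$

The same holds for $Z_2$, so $\mathbb E(Z_1-Z_2)^2\le\Lambda/4$. We obtain

$$\mathbb EZ_1Z_2\ge\mathbb EZ_1^2-\Lambda/8,\qquad\mathbb EZ_1^2\ge\Lambda. \tag{9}$$

**A listed state that passes.** A function of the outcomes in one group defines a symmetric matrix, obtained by evaluating it on the commuting tests. Let $Z$ and $R$ be the matrices defined by $Z_1$ and $R_1$. Set

$$\delta=(4\rho)^{-2},\qquad V=\tfrac14Z^2+2\delta^{b-1}R .$$

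Both $Z$ and $V$ have norm at most one. Since $\delta^{b-1}\le(4\rho)^{-b}$, equation (8) gives $2\delta^{b-1}\mathbb ER_1\le\Lambda/8$. By (9), the right side of (7) is at least

$$\tfrac12\mathbb EZ_1^2-\Lambda/4-\mu\ge\Lambda/4-\mu>0 .$$

Compressing $Z$ and $V$ to the $D$-dimensional supporting subspace preserves this bound. Only the term $\operatorname{Tr}\chi_1Z^2$ changes, and it can only decrease. Hence some listed $\tau$, regarded as a state on the blocks of one group, satisfies

$$(\mathbb E_\tau Z)^2>\tfrac14\mathbb E_\tau Z^2+2\delta^{b-1}\mathbb E_\tau R. \tag{10}$$

Let $\zeta$ be the fraction of the group's windows that have positive score. Hölder's inequality gives $Z^2\le\zeta^{b-1}R$ for every outcome. Split $\mathbb E_\tau Z$ according to whether $\zeta>\delta$, and apply Cauchy–Schwarz to each part. This gives

$$(\mathbb E_\tau Z)^2\le2\Pr\nolimits_\tau[\zeta>\delta]\,\mathbb E_\tau Z^2+2\delta^{b-1}\mathbb E_\tau R .$$

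Comparison with (10) shows that $\Pr_\tau[\zeta>\delta]>1/8$. In a window with positive score, more than a $\theta$ fraction of the blocks pass. Thus $\operatorname{Tr}\bar\tau\Pi\ge\theta\delta/8$, and some eigenvector $\varphi$ in the list has $\|\Pi\varphi\|_2^2\ge c_0:=\theta\delta/8$. □

## 5 Conclusion

For kernels with a common stationary distribution, the existence of a sufficiently accurate small representation is enough to compute another one. The dimension grows by a fixed polynomial, and no algebraic structure among the actions is needed.

The result has three limits. It does not preserve the exact dimension. It achieves polynomial time and a polylogarithmic factor in the loss separately, and we do not know how to achieve both together. Its constants are also far too large for practical use, so it makes no claim about the performance of gradient training.

## A Extended related work

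**The shared prediction objective.** The closest works are Khetarpal et al. (2024) and Anonymous (2026). For one feature, the objective is an average of squared quadratic forms. It is closely related to the problems that Brandão & Harrow (2015) approximate additively by covering nets. A net over latent models of dimension $d$ has size exponential in $d^2$, whereas the exponents in Theorem 1 do not depend on $d$.

**Small sets and quantum expansion.** Local partitioning finds small nonexpanding sets from a starting vertex (Andersen et al., 2006; Oveis Gharan & Trevisan, 2012; Spielman & Teng, 2013). Hastings (2007) proves a Cheeger inequality for matrix tuples by working in the eigenbasis of a slowly decaying matrix. That inequality bounds the output dimension only by half the ambient dimension. Lemma 4 combines his argument with the rounding of sparse heat kernels used by Arora et al. (2010). The new step is finding the starting matrix.

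**Joint block diagonalization.** Cai & Li (2020) study recovery of a block structure under noise, and He & Kressner (2022) treat nearly commuting families. Theorem 1 does not identify the promised subspace, which need not be unique. It also assumes nothing beyond (1) about the rest of the space.

**De Finetti theorems.** Brandão & Harrow (2013) obtain additive bounds for local measurements. Jeronimo et al. (2026) obtain optimal trace norm bounds and dimension-free Hilbert–Schmidt bounds for bosonic states. The idea of rounding a top symmetric eigenvector through the derivative conditions at its maximum is theirs. Additive bounds of this kind need polynomially many systems to resolve probability $1/n$. Theorem 5 keeps the second moment in the error term, needs five systems, and computes a list that does not depend on the observable.

**Matrix product states.** The record state has a matrix product purification. Vanhecke et al. (2020) give a variational method for reducing the bond dimension of uniform matrix product states. Cedillo Vayson de Pradenne & Cotler (2026) study proper agnostic learning of matrix product states. The component relevant here may have weight only about $d/n$, and the output dimension must not grow with the reciprocal of that weight.

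## B Proofs for the Main Results

We prove the rounding lemma (Appendix B.1) and the de Finetti theorem (Appendix B.2). We then implement the decoder (Appendix B.3).

### B.1 Spectral Rounding

*Proof of Lemma 4.* Let $X=\mathcal W^{t/2}(Y)$. Then $0\preceq X\preceq I$, $\operatorname{Tr}X\le r$, and $\|X\|_F^2=M$. Jensen's inequality for the spectral measure of $\mathcal W$ at $Y/\sqrt r$ gives $\langle X,\mathcal WX\rangle\ge M(M/r)^{1/t}$. Consequently,

$$\langle X,(\mathrm{Id}-\mathcal A)X\rangle\le2M\ln(r/M)/t. \tag{11}$$

Write $X=\sum_ix_iu_iu_i^\top$ in an orthonormal eigenbasis. The weights $a_{ij}=\langle u_iu_i^\top,\mathcal A(u_ju_j^\top)\rangle$ are symmetric and nonnegative, and $a_{i0}:=1-\sum_ja_{ij}\ge0$. For a vector $g$, the quadratic form of $\mathrm{Id}-\mathcal A$ at $\sum_ig_iu_iu_i^\top$ is

$$\mathcal E(g)=\frac12\sum_{i,j}a_{ij}(g_i-g_j)^2+\sum_ia_{i0}g_i^2 .$$

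In particular, the projector onto $\{u_i:i\in S\}$ has loss $\mathcal E(\mathbf 1_S)/|S|$.

Put $\beta=M/(20r)$ and $g_i=(x_i-\beta)_+$. Then $\mathcal E(g)\le\mathcal E(x)$, and

$$M\ge\|g\|_2^2\ge M-2\beta r=0.9M.$$

For $0\le s\le1$, let $S_s=\{i:g_i^2>s\}$. Each of these sets has size at most $r/\beta=20r^2/M$. By Cauchy–Schwarz and (11),

$$\int_0^1\mathcal E(\mathbf 1_{S_s})\,ds=\frac12\sum_{i,j}a_{ij}|g_i^2-g_j^2|+\sum_ia_{i0}g_i^2\le\sqrt{2\,\mathcal E(g)\,\|g\|_2^2}\le2M\sqrt{\ln(r/M)/t}.$$

Also $\int_0^1|S_s|\,ds=\|g\|_2^2\ge0.9M$. Sets of size below $2M/3$ contribute at most $2M/3$ to this integral, so the remaining sets contribute at least $M/5$. One of them therefore has loss at most $10\sqrt{\ln(r/M)/t}$. □

### B.2 The Relative de Finetti Theorem

*Proof of Theorem 5.* Let $\mathcal C$ be the closed convex cone of pairs $x=(\Gamma,V)$ in which $V$ is a symmetric matrix and $\Gamma$ is a positive semidefinite operator on symmetric matrices. We give pairs the Euclidean norm. Diagonalization writes $\Gamma=\sum_i\operatorname{vec}(Z_i)\operatorname{vec}(Z_i)^\top$ with symmetric $Z_i$. For a state $\tau$, define

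$$g_\tau(x)=\sum_i\Big[(\operatorname{Tr}\tau Z_i)^2-\operatorname{Tr}\chi_2(Z_i\otimes Z_i)+\tfrac14\operatorname{Tr}\chi_1Z_i^2\Big]-\operatorname{Tr}(\tau-\chi_1)V .$$

Each bracket is a quadratic form in $Z_i$, bounded in absolute value by $3\|Z_i\|_F^2$. Hence $g_\tau$ is linear in $x$, with gradient of norm at most $3D+2\le5D$.

**One known point.** We first show that, given $x\in\mathcal C$, one can find $\tau$ with $g_\tau(x)\ge-\mu/2$ in time polynomial in $D$, $1/\mu$, and $\|x\|$.

Let $\mathcal U=\mathbb R^D\otimes\mathbb R^D$, with $D\times D$ matrices acting on the first factor. Put $V'=V+\frac14\sum_iZ_i^2$. Let

$$H=\sum_iZ_i\otimes Z_i-V'\otimes I$$

act on the first two factors of $\mathcal U^{\otimes5}$. Compress $H$ to the symmetric tensors, and compute its largest eigenvalue $\lambda$ and a corresponding unit eigenvector $\xi$. The vectorization of $\sqrt\chi$ is a symmetric unit tensor in $\mathcal U^{\otimes5}$. Evaluating $H$ on it gives

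$$\lambda\ge\sum_i\operatorname{Tr}\chi_2(Z_i\otimes Z_i)-\operatorname{Tr}\chi_1V'. \tag{12}$$

Regard $\xi$ as a symmetric multilinear form, and set $f(\psi)=\xi(\psi,\psi,\psi,\psi,\psi)$. Some entry $\xi(e_{i_1},\dots,e_{i_5})$ has magnitude at least $D^{-5}$. By polarization, one of the 32 vectors $u=\sum_j\pm e_{i_j}$ has $|f(u)|\ge5!\,D^{-5}$. Since $\|u\|_2\le5$ and $f$ is odd, this supplies a unit vector $\psi$ with $f(\psi)\ge D^{-5}/27$.

Fix $0<\nu<1$. We increase $f(\psi)$ until every unit $v\perp\psi$ satisfies

$$|\xi(v,\psi,\psi,\psi,\psi)|\le\nu,\qquad\xi(v,v,\psi,\psi,\psi)\le f(\psi)/4+\nu. \tag{13}$$

A violating direction can be found by a projection or an eigendecomposition. Along the corresponding great circle,

$$f(\psi\cos s+v\sin s)=f(\psi)+5s\,\xi(v,\psi,\psi,\psi,\psi)+10s^2\big[\xi(v,v,\psi,\psi,\psi)-f(\psi)/4\big]+O(|s|^3).$$

The remainder constant is universal because $\|\xi\|_2=1$. Take $|s|$ to be a small universal multiple of $\nu$, with the sign that makes the linear term nonnegative. A violation of either condition then increases $f$ by $\Omega(\nu^3)$. Since $f\le1$, we reach (13) within $O(\nu^{-3})$ steps.

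At this point write $Z_i\psi=z_i\psi+v_i$ with $v_i\perp\psi$, and decompose $V'\psi$ in the same way. Since $\psi^{\otimes5}$ is symmetric, $\lambda f(\psi)=\langle\xi,H\psi^{\otimes5}\rangle$. Expanding and applying (13) gives

$$\lambda f(\psi)\le f(\psi)\Big[\sum_iz_i^2+\frac14\sum_i\|v_i\|_2^2-\langle\psi,V'\psi\rangle\Big]+\nu\big(4\operatorname{Tr}\Gamma+\|V\|_{\rm op}\big).$$

We have $\|v_i\|_2^2\le\langle\psi,Z_i^2\psi\rangle$, so the bracket is at most $\sum_iz_i^2-\langle\psi,V\psi\rangle$. Let $\tau$ be the marginal of $\psi\psi^\top$ on the first factor of $\mathcal U$, so that $z_i=\operatorname{Tr}\tau Z_i$. Dividing by $f(\psi)$ and using (12), we obtain

$$g_\tau(x)\ge-27D^5\nu\big(4\operatorname{Tr}\Gamma+\|V\|_{\rm op}\big).$$

An inverse polynomial choice of $\nu$ makes this at least $-\mu/2$.

**One list for all points.** We use projected gradient descent, as in Zinkevich (2003). Set $x_1=0$ and $\alpha=\mu/(50D^2)$. At step $s$, find $\tau_s$ with $g_{\tau_s}(x_s)\ge-\mu/2$. Let $x_{s+1}$ be the Euclidean projection of $x_s-\alpha\nabla g_{\tau_s}$ onto $\mathcal C$. This projection discards the negative eigenvalues of the first component. Since $\|x_s\|\le s$, polynomially many steps have polynomial total cost. Output the states from the first $\lfloor200D^4/\mu^2\rfloor+1$ steps.

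Suppose that $Z,V$ violate (7) for every listed state. Then $x_*=(\operatorname{vec}(Z)\operatorname{vec}(Z)^\top,V)\in\mathcal C$ has $g_{\tau_s}(x_*)<-\mu$ at every step. Projection onto $\mathcal C$ does not increase the distance to $x_*$, so

$$\|x_{s+1}-x_*\|^2\le\|x_s-x_*\|^2-\alpha\mu+25D^2\alpha^2=\|x_s-x_*\|^2-\frac{\mu^2}{100D^2}.$$

The initial squared distance is at most $D^2+D\le2D^2$. It would become negative within the prescribed number of steps, which is impossible. □

### B.3 Cost of the Decoder

The record state is never written down. Fix a level $j$, with window length $L=(5k)^j$. Let $G$ be the $q^L\times N^2$ matrix whose rows vectorize the products $K_w$ for $w\in[q]^L$. The entries of $G^\top G$ are a rearrangement of those of $\mathcal K^L$, where $\mathcal K=\sum_vK_v\otimes K_v$. We can therefore compute a factorization $G^\top G=G_0^\top G_0$ in which $G_0$ has full row rank $q'\le n^2$.

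With $G_0^+$ denoting the pseudoinverse, $U=GG_0^+$ is an isometry and $G=UG_0$. Reshape the rows of $G_0$ into matrices $K'_1,\dots,K'_{q'}$. Then $K_w=\sum_cU_{wc}K'_c$. It follows that $\omega$ is obtained by applying $U$ to each factor of the record state of the $K'_c$ with $F/L$ factors. This proves the bound $D\le n^{2k}$.

In these coordinates, the marginal on $5k$ consecutive windows has entries proportional to

$$\operatorname{Tr}\big(E_2K'_cE_1K_{c'}'^{\top}\big),\qquad c,c'\in[q']^{5k}.$$

Here $E_1=\sum_wK_wK_w^\top$ sums over words on the preceding blocks, and $E_2=\sum_wK_w^\top K_w$ sums over words on the following blocks. Both are read from powers of $\mathcal K$. Averaging over at most $F$ positions and $120^k$ assignments computes $\chi$.

To compute $\bar\tau$, we need $U^\top O\,U$ for each matrix unit $O$ acting on one block of a window. If that matrix unit has indices $(v,v')$, the entries of $G^\top O\,G$ are read from the product $\mathcal K^L$ with the corresponding factor replaced by $K_v\otimes K_{v'}$. Multiplying by $G_0^+$ and its transpose gives the required matrix.

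Finally, $F\le5k\,n^{\ln(5k)/b}$, $1/\mu=160n\cdot40^b$, and $k=O(b^2)$. These computations and the $h$ calls to Theorem 5 therefore take $n^{O(b^2)}$ operations. This completes the proof of Theorem 2. □
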